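# Certifying a Recurrent Policy against Adversarial Communication Takes Doubly Exponential Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Message ablation certifies an agent against corrupted communication by running a base policy on $k$ of its $n$ messages and aggregating the results. This certificate takes the agent's history as given, although a recurrent policy writes earlier messages into that history. We ask whether such a policy can be certified when $C$ messages are corrupted at every step, and how much the defense itself must remember. Let $r=\lfloor (n-k)/C\rfloor$, and let the policy have $b$ bits of memory. Every policy with at most $r$ actions can be certified for an unlimited horizon. However, for every fixed system with $r\ge2$, the defense needs $2^{\Theta(2^b)}$ bits of memory in the worst case, even with two actions and randomization. More generally, $M$ bits of defense memory can protect $\Theta(\log r+\log\log M)$ bits of policy memory, and we determine this quantity up to a factor of two and an additive constant. The lower bound uses the defense's own forgetting to cancel the redundancy of the messages, one unit at a time.

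## 1 Introduction

Agents in a partially observable environment make up for what they cannot see by communicating and by remembering. Ablated Message Ensemble (AME), due to Sun et al. [1], protects communication. It evaluates a base policy on subsets of $k$ messages and takes a vote or a median. Under suitable conditions, the result is an action that the base policy could have chosen from benign messages, or lies in the range of such actions.

That comparison holds the agent's history fixed. If the history contains earlier messages, it may already be poisoned, and a certified action may then be one that the agent would never take without an attack. Such histories are common: the image classification experiment in [1] feeds messages into LSTMs. We therefore ask:

> Can a policy that remembers its messages be certified, and how much must the defense remember?

There are three obstacles. **Challenge I:** contamination accumulates. The fraction of message-subset sequences that avoid every corrupted message decays exponentially with time. **Challenge II:** memory states cannot simply be averaged. A coordinate-wise median of benign states need not be a benign state. **Challenge III:** the attacker moves. It may corrupt different senders at each step, so no sender stays trustworthy.

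Write $r=\lfloor(n-k)/C\rfloor$, and let the base policy have $q=2^b$ memory states. Our contributions are as follows.

**(1)** A simple defense certifies every recurrent policy with at most $r$ actions, for any horizon, using $O(2^q/\sqrt q)$ bits.

**(2)** Our main result is that an exponential cost in $q$ is unavoidable, however large the fixed honest majority is. Deterministic defenses need about $2^{q/(r-1)}$ bits. For $r=2$ the optimal cost is $\Theta(2^q/\sqrt q)$. For fixed $r$, a $2^{\Omega(q)}$ bound holds for all randomized agents, whether or not they use ablation.

**(3)** Over a horizon of $H$ steps, a policy with $O(\log H)$ bits can force the defense to keep $\Omega(H)$ bits. Finding a certified action is NP-hard even when the whole transcript is stored.

## 2 Recurrent Policies in Communicative Multi-agent Systems

**Messages and Samples.** Fix one agent. At step $t$ it has a local observation $o_t$, which may include its last action. The other agents send it a vector $\mathbf m_t$ of $n$ benign messages. For $S\subseteq[n]$ with $|S|=k$, the *$k$-sample* $\mathbf m_t[S]$ consists of the messages from $S$. The environment and the communication protocol are arbitrary. We write $\log$ for $\log_2$.

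**Definition 2.1 (Recurrent Ablation Policy).** Such a policy has a set $Z$ of $q=2^b$ memory states, an initial state $z_0$, an update map $\delta$, and an action map $\alpha:Z\to\mathcal A$. A *run* chooses $k$-sets $S_1,S_2,\dots$, sets
$$z_t=\delta(z_{t-1},o_t,\mathbf m_t[S_t]),$$
and proposes the action $\alpha(z_t)$.

**Definition 2.2 (Benign States and Actions).** Given the observations and benign messages of the actual execution, $B_t$ is the set of states that runs can occupy at step $t$. The benign actions are $\alpha(B_t)$.

When $\delta$ ignores the previous state, $\alpha(B_t)$ is the benign action set of [1].

## 3 Problem Formulation: Communication Attacks on Agents with Memory

**The Threat Model.** As in [1], the agent receives a vector $\tilde{\mathbf m}_t$ that differs from $\mathbf m_t$ in at most $C\ge1$ positions. These positions may change at every step. We call
$$r=\lfloor (n-k)/C\rfloor$$
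the *redundancy*, and assume $r\ge1$. For any $r$ sets of $C$ senders, some $k$-sample avoids all of them.

**Defenses.** An *$M$-bit defense* carries a string $s_t\in\{0,1\}^M$ between steps. It computes $s_t$ and its action $a_t$ from $(t,s_{t-1},o_t,\tilde{\mathbf m}_t)$. It may be tailored to the base policy, and its computation within a step is unlimited. A randomized defense may also toss coins.

**Goal: A Certificate without a Horizon.** A defense is *certified* if $a_t\in\alpha(B_t)$ at every step, for all observations, benign messages and attacks.

## 4 Provably Robust Defense for Recurrent Policies, and Its Cost

Sections 4.1 and 4.2 give the defense and its certificates. Section 4.3 contains the main results, and Section 4.4 treats short horizons and running time. All proofs are in Appendix A.

### 4.1 Reachable-Set Ensemble

The defense keeps a family of state sets, corresponding to the possible explanations of the attack so far.

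**Algorithm 1.** Start with $\mathcal F_0=\{\{z_0\}\}$. At step $t$:

1. For each $B\in\mathcal F_{t-1}$ and each $T\subseteq[n]$ of size $C$, form
$$\mathrm{Next}(B,T)=\{\delta(z,o_t,\tilde{\mathbf m}_t[S]) : z\in B,\ |S|=k,\ S\cap T=\emptyset\}.$$
2. Let $\mathcal F_t$ consist of the inclusion-minimal sets among these.
3. Output an action that belongs to $\alpha(B)$ for every $B\in\mathcal F_t$.

### 4.2 Robustness Certificates

**Theorem 4.1 (Action Certificates).** The family $\mathcal F_t$ can be stored in $2\binom q{\lfloor q/2\rfloor}$ bits, and the following hold at every step.

(a) If $|\mathcal A|\le r$, Algorithm 1 is well defined and certified.

(b) If $\mathcal A\subseteq\mathbb R^d$ and $r\ge2$, the vector with coordinates $\max_{B\in\mathcal F_t}\min_{z\in B}\alpha(z)_i$ lies in the coordinate-wise range of $\alpha(B_t)$.

(c) For any $\mathcal A$, the family $\mathcal F_t$ determines a distribution on actions that gives $\alpha(B_t)$ probability at least $2^{-b/r}$.

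For a very small memory, one can certify the memory state itself.

**Proposition 4.2 (Trajectory Certificate and Exact Thresholds).** If $q\le r$, there is a deterministic $\lceil b\rceil$-bit defense whose whole action sequence is that of a single benign run. For some two-action policy with $q=r+1$, no deterministic defense has this property. For some policy with $r+1$ actions, no certified defense exists.

**Remarks.** (1) When $q\le r$, the reward certificate of [1] carries over, because the defended trajectory is also an unattacked trajectory of the base policy.

(2) The probability in Theorem 4.1(c) depends on the size of the memory and does not decay with time.

(3) If the same $C$ senders were corrupted throughout, it would suffice to run one copy of the policy for each fixed $k$-set. The same output rules would then work with $\binom nk\lceil b\rceil$ bits. The costs below therefore come from the attacker's freedom to move.

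### 4.3 The Memory Cost of Certification

A defense only has to name one benign action. With a large honest majority, one might expect it to get by with a rough summary of $\mathcal F_t$. This is not possible.

**Theorem 4.3 (Deterministic Defenses).** Let $r\ge2$, $q\ge2r$ and $\ell=\lfloor\frac{q-2}{r-1}\rfloor-2$. There is a two-action policy with $q$ states for which every certified deterministic defense has
$$M\ \ge\ \binom{\ell}{\lfloor \ell/2\rfloor}.$$
Hence the optimal worst-case memory is $2^{\Theta(q)}$ for every fixed $r\ge2$, and $\Theta(2^q/\sqrt q)$ for $r=2$.

**Remarks.** (1) The FoodCollector setting of [1] has $n=8$ and $k=C=2$, so $r=3$. With these parameters, a policy with one byte of memory can require more than $2^{120}$ bits to certify for an unlimited horizon.

(2) The proof proceeds as follows. In one step, an attacker can show the defense $r+1$ transitions, of which one is forged. We combine many steps with $h+1$ alternatives into a long step with only $h$ alternatives. The identity of the forged alternative is written in a table that is too large to remember, at an address revealed afterwards. Repeating this $r-1$ times leaves two alternatives, and the defense has no safe choice.

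The next theorem concerns reward. It applies to every agent with bounded memory, including agents obtained by adversarial training or message filtering.

**Theorem 4.4 (Randomized Agents).** Let $r\ge2$ and $\ell\ge1$. There is a two-action task, with horizon at most $(6\cdot2^\ell)^{r-1}$ and a single terminal reward in $\{0,1\}$, such that:

(a) without attacks, a policy with $q=2+4(r-1)(\ell+1)$ states earns reward 1, whichever $k$-samples it reads;

(b) under every attack, Algorithm 1 applied to this policy earns reward 1;

(c) under one fixed attack, every randomized agent with $M$ bits has expected reward at most
$$\tfrac12+(4\ell)^{r-2}\sqrt{M/2^\ell}.$$

The attack in (c) does not adapt to the agent. It delivers the same message vector at every step.

**How Much Memory Can Be Protected?** Let $b^*(r,M)$ be the largest value of $\log q$ such that every two-action policy with at most $q$ states has a certified deterministic $M$-bit defense.

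**Corollary 4.5.** Let $r\ge2$ and $M\ge\max\{4,\lceil\log r\rceil\}$, and put $\Lambda=\max\{\log r,\log\log M\}$. Then
$$\Lambda-1\ \le\ b^*(r,M)\ \le\ \log r+\log\log M+2\ \le\ 2\Lambda+2.$$
For randomized defenses that need only be correct with probability $2/3$ at each step, the corresponding quantity is at most $2\Lambda+\log\Lambda+O(1)$.

Protecting $b$ bits thus takes exponential redundancy or doubly exponential memory, and either resource suffices.

### 4.4 Extensions

Over a finite horizon, a defense can store its entire transcript. This can be nearly optimal, and the remaining computation can still be hard.

**Theorem 4.6 (Short Horizons).** Fix $n,k,C$ with $r\ge2$. For all large $H$, there is a two-action policy with $b=O(\log H)$ for which every defense that is correct at step $H$ with probability $2/3$ has $M=\Omega(H)$.

Call an action $a$ *forced* by a transcript if some benign messages consistent with that transcript give $\alpha(B_t)=\{a\}$. A certified defense must output a forced action.

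**Theorem 4.7 (Running Time).** Fix $n,k,C$ with $r\ge2$. Suppose we are given a two-action policy as Boolean circuits, and a transcript that forces an action. Determining that action is complete for the promise version of the symmetric alternation class $\mathsf S_2^{\mathsf P}$. In particular, it is NP-hard and coNP-hard.

## 5 Related Work

**Certified Ablation.** AME [1] builds on randomized ablation [2]. For a single real-valued decision, the improvement from a median over all subsets to the threshold $k\le n-2C$ is essentially Siegel's repeated median [3]. Steinke and Steinke [4] evaluate a black box on subsets chosen so that one avoids any small set of inputs. Theorem 4.1 extends these single-decision ideas over time by an elementary argument.

**Certificates for Agents with Memory.** Sharma [5] ablates retrieved memory entries and obtains a per-query certificate when few entries are poisoned. Ertan et al. [6] give a whole-run influence bound for stateful agents that communicate through a noisy moderator. Their bound grows with the number of rounds in which a misbehaving agent contributes. Here the protocol is given and fresh corruptions arrive forever. We know of no earlier memory lower bound for this problem.

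**Threshold Circuits and Automata.** The intersection property of $\mathcal F_t$ is the $Q_r$ condition of secure multiparty computation, where recursive simulation of players is a standard tool [7, 8]. The *forks* in our proofs correspond to rounds of the hypotheses games of Kozachinskiy and Podolskii [9], and our second gadget uses their method of discarding false hypotheses. Doubly exponential state blow-ups are classical for alternating automata [10]. Those bounds concern exact simulation, whereas a defense may output any benign action and may spend redundancy to simplify its state. The new ingredient is the induction showing that bounded memory exhausts any fixed redundancy.

We also use the standard information bound for the index problem (see [12]), the connection between zero-error list decoding and perfect hashing [13], and the class $\mathsf S_2^{\mathsf P}$ [14, 15].

## 6 Conclusion

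A policy that remembers its messages can be certified forever, but in the worst case the defense needs memory doubly exponential in that of the policy. Efficient certificates for recurrent agents must therefore use structure in the policy or restrict the attacker. Our hard policies are constructed, and we make no claim about typical trained networks. One quantitative gap remains: when $r$ grows, we place the logarithm of the optimal memory only between about $q/r$ and $q$.

## Appendix A: Technical Proofs

### A.1 Proof of Theorem 4.1

We prove two invariants by induction on $t$. Both hold at $t=0$.

*(i) Some member of $\mathcal F_t$ is contained in $B_t$.* Take $B\in\mathcal F_{t-1}$ with $B\subseteq B_{t-1}$, and take $T$ containing the corrupted positions. Then $\mathrm{Next}(B,T)\subseteq B_t$, and this set contains a member of $\mathcal F_t$.

*(ii) Any $r$ members of $\mathcal F_t$, repetitions allowed, share a state.* Write them as $\mathrm{Next}(B^i,T^i)$. Choose $z\in\bigcap_iB^i$. Since $n-rC\ge k$, some $k$-set $S$ avoids every $T^i$. Then $\delta(z,o_t,\tilde{\mathbf m}_t[S])$ lies in all $r$ sets.

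The family $\mathcal F_t$ is an antichain. By Hansel's theorem [11], there are at most $3^{\binom q{\lfloor q/2\rfloor}}$ antichains of subsets of a $q$-element set. This gives the memory bound.

(a) Suppose that every action $a$ is missing from $\alpha(B^a)$ for some $B^a\in\mathcal F_t$. These at most $r$ sets share no state, contradicting (ii). So the algorithm has an action to output, and it is benign by (i).

(b) Let $B^*\subseteq B_t$ be given by (i). The $i$-th output coordinate is at least $\min_{z\in B^*}\alpha(z)_i$. The maximizing set meets $B^*$ by (ii), so this coordinate is also at most $\max_{z\in B^*}\alpha(z)_i$.

(c) Let $\nu$ be any distribution on $\mathcal F_t$. By (ii), $r$ independent samples from $\nu$ always intersect. Taking the expected size of their intersection gives
$$\sum_{z\in Z}\Pr_{B\sim\nu}[z\in B]^r\ge1.$$
So some $z$ has $\Pr_{B\sim\nu}[z\in B]\ge q^{-1/r}$. By the minimax theorem, there is a distribution $\mu$ on $Z$ with $\mu(B)\ge q^{-1/r}$ for all $B\in\mathcal F_t$. Output $\alpha(z)$ for $z\sim\mu$, and apply (i). ∎

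### A.2 The Fork Policy and Proof of Proposition 4.2

**Messages.** Messages lie in $\{0,\dots,r\}\cup\{\infty\}$. Since $n-k+1\le(r+1)C$, we can split $n-k+1$ senders into groups $G_0,\dots,G_r$ of size at most $C$. In the vector $\mathbf m^*$, the members of $G_i$ send $i$, and the remaining $k-1$ senders send $\infty$. The vector $\mathbf m^{(j)}$ is the same, except that $G_j$ sends a fixed number in $\{0,\dots,r\}\setminus\{j\}$.

The benign vector will always be some $\mathbf m^{(j)}$, and we call $j$ the *veto*. The attacker always delivers $\mathbf m^*$, which changes at most $C$ messages. Consequently:

- the minimum of every benign $k$-sample lies in $\{0,\dots,r\}\setminus\{j\}$;
- the delivered messages do not depend on $j$.

**Forks.** An *$h$-fork* is a tuple of states $(u;v_0,\dots,v_{h-1})$, not necessarily distinct. Its *source* is $u$, and $v_i$ occupies *slot* $i$. Under veto $j$, a run at $u$ goes to some $v_i$ with $i\ne j$, and every other run stays where it is. A *move* $u\to v$ is the $(r+1)$-fork $(u;v,\dots,v)$, with any veto. A fork $(u;u,\dots,u)$ is *idle*.

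The *fork policy* has $(r+1)$-forks as its observations. If it is at the source, it goes to the slot numbered by the minimum of its sample. Otherwise, or if that minimum is $\infty$, it stays. Its benign runs obey the rule above. A defense sees the forks but not the vetoes.

**Proof of Proposition 4.2.** Let $q\le r$. The defense keeps a single state $z$. Any $r$ of the sets $\mathrm{Next}(\{z\},T)$ intersect. Since there are at most $r$ states, the argument for Theorem 4.1(a) shows that all these sets share a state. That state is a benign successor of $z$, and the defense moves to it.

For the negative statements, use the fork policy on $\{0,\dots,r\}$ with $z_0=0$ and first observation $(0;0,1,\dots,r)$. If $\alpha(z)=z$, whichever action the defense takes may have been vetoed.

Now let $\alpha(z)=\mathbf 1[z=0]$, and continue with the moves $1\to0,\dots,r\to0$. The action sequence of a run identifies its first slot. The action sequence of a deterministic defense does not depend on the veto and matches at most one slot. Veto that slot. ∎

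**Levels.** For Theorems 4.3 and 4.4, take disjoint sets of states $\{0,1\},W_2,\dots,W_r$, and put
$$Z_2=\{0,1\},\qquad Z_{h+1}=Z_h\cup W_h.$$
We use the fork policy on $Z_{r+1}$, padded with unused states if needed, with $z_0=0$ and $\alpha(z)=\mathbf 1[z=1]$.

Let $\varphi=(u;v_0,\dots,v_{h-1})$ be an $h$-fork on $Z_h$. A sequence of forks with vetoes *realizes* $(\varphi,j)$ if:

- every run starting at $u$ ends in $\{v_i:i\ne j\}$;
- every run starting elsewhere in $Z_h$ ends where it started.

Suppose a sequence of moves and vetoed $(h+1)$-forks on $Z_{h+1}$ realizes $(\varphi,j)$. It still does so after each $(h+1)$-fork is replaced by a realization of that fork with its veto.

Each of our two gadgets consists of a *body*, which depends on a table $w\in\{0,1\}^\Sigma$, and a *tail* of moves, which depends on an address $\sigma\in\Sigma$. Each has the following property.

> **(G)** For every $j\in\{w_\sigma\}\cup\{2,\dots,h-1\}$, some choice of vetoes makes the body followed by the tail realize $(\varphi,j)$.

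In both gadgets, the first instruction moves $u$ into $W_h$, and all later sources lie in $W_h$. After the first instruction, a run in $Z_h$ therefore stays where it is. Write $F$ for the possibly empty list $v_2,\dots,v_{h-1}$.

### A.3 Proof of Theorem 4.3

**The gadget.** Let $W_h=\{a,e,x_1,\dots,x_\ell\}$. The total number of states is $2+(r-1)(\ell+2)\le q$. Let $\Sigma$ be the collection of $\lfloor\ell/2\rfloor$-subsets of $[\ell]$. The body is as follows.

1. Move $u\to a$.
2. For each $\tau\in\Sigma$ with $w_\tau=1$, in a fixed order:
   - apply the fork $(a;\,a,e,v_0,F)$;
   - for each $i\in\tau$, apply the fork $(e;\,e,x_i,v_1,F)$;
   - move $e\to v_0$.
3. Move $a\to v_1$.

For each $\tau$ with $w_\tau=0$, insert the same numbers of idle forks and idle moves, so that lengths do not depend on $w$. The tail moves $x_i\to v_0$ for $i\in\sigma$, and $x_i\to v_1$ for $i\notin\sigma$.

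We verify (G), naming each slot by its entry in the description above.

*Case $j\ge2$.* Veto the slot of $v_j$ in every fork that is not idle. The moves empty all of $W_h$, so a run from $u$ ends at some $v_i$ with $i\ne j$.

*Case $j=w_\sigma=1$.* For $\tau\ne\sigma$, veto $e$ in the first fork. No run is then at $e$, and the other vetoes for $\tau$ are irrelevant. For $\tau=\sigma$, veto $a$ in the first fork and $v_1$ in the others. Afterwards no run is at $a$, so step 3 has no effect. A run from $u$ finishes the body at $v_0$, in $F$, or at some $x_i$ with $i\in\sigma$. The tail sends these $x_i$ to $v_0$.

*Case $j=w_\sigma=0$.* For each $\tau$ with $w_\tau=1$, veto $v_0$ in the first fork. In the fork for $i\in\tau$, veto $x_i$ if $i\in\sigma$, and veto $e$ otherwise. The sets $\tau$ and $\sigma$ are distinct and have equal size, so some $i$ lies in $\tau\setminus\sigma$. The fork for that $i$ empties $e$, and the move $e\to v_0$ has no effect. A run from $u$ finishes the body at $v_1$, in $F$, or at some $x_i$ with $i\notin\sigma$. The tail sends these $x_i$ to $v_1$.

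**The induction.** Fix a deterministic defense with $M<|\Sigma|$. We prove the following claim for $h=r+1,r,\dots,2$.

> **Claim.** There is a length $L_h$ with this property. For every time, every memory value of the defense, and every $h$-fork $\varphi$ on $Z_h$, there are $h$ sequences of $L_h$ vetoed $(r+1)$-forks such that sequence $j$ realizes $(\varphi,j)$ and all $h$ sequences lead the defense to the same memory value.

For $h=r+1$, use $\varphi$ itself with each possible veto.

Assume the claim for $h+1$. Given a table $w$, go through its body in order. Execute the moves directly. For each $(h+1)$-fork, fix the sequences that the claim supplies for the current time and memory value. The next memory value is the same for every veto. Hence the memory after the body is a function $s(w)$ of the table alone, and we remain free to choose all the vetoes.

There are $2^{|\Sigma|}>2^M$ tables, so $s(w)=s(w')$ for some $w\ne w'$. After exchanging their names if necessary, there is an address $\sigma$ with $w_\sigma=0$ and $w'_\sigma=1$. Use the body of $w'$ for $j=1$ and the body of $w$ for every other $j$, with vetoes from (G). Append the tail for $\sigma$.

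These sequences have a common length that depends only on $L_{h+1}$ and $\ell$. They realize the required pairs $(\varphi,j)$. Their bodies lead to the same memory value and their tails coincide. This proves the claim for $h$.

**Conclusion.** Apply the claim to the 2-fork $(0;0,1)$ at the start of the execution, and append one idle move. The defense takes the same final action in the two executions. The benign action sets are $\{1\}$ and $\{0\}$, so it is not certified.

Theorem 4.1 supplies the matching upper bounds. For $r=2$ we have $\ell=q-4$, and $\binom{\ell}{\lfloor\ell/2\rfloor}\ge\frac1{16}\binom q{\lfloor q/2\rfloor}$. ∎

### A.4 Proof of Theorem 4.4

Write $\mathrm{TV}$ for total variation distance.

**Lemma A.1 (Index Bound).** Let $w$ be uniform on $\{0,1\}^\Sigma$. Let $Y$ be a randomized function of $w$ with at most $2^M$ values. For each $j\in\{0,1\}$,
$$\frac1{|\Sigma|}\sum_{\sigma\in\Sigma}\mathrm{TV}\big(\mathrm{law}(Y\mid w_\sigma=j),\ \mathrm{law}(Y)\big)\ \le\ \varepsilon:=\sqrt{\frac{M\ln2}{2|\Sigma|}}.$$

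*Proof.* The law of $Y$ is the midpoint of its two conditional laws, so the distance $\Delta_\sigma$ in the sum is the same for both $j$. Pinsker's inequality gives $I(w_\sigma;Y)\ge2\Delta_\sigma^2$. Independence of the bits gives $\sum_\sigma I(w_\sigma;Y)\le I(w;Y)\le M\ln2$. Apply Cauchy–Schwarz. ∎

A randomized agent may learn a little from each simulated fork, and there are exponentially many forks. We therefore build a gadget in which only $4\ell$ forks can leak anything.

**The gadget.** Let $\Sigma=\{0,1\}^\ell$. The set $W_h$ consists of $d_0,e_0,e_1,e_2$, together with $d_{i,\beta}$ and $x_{i,\beta}$ for $i\in[\ell]$ and $\beta\in\{0,1\}$. Thus $|W_h|=4\ell+4$. For a binary string $p$, let $d(p)=d_0$ if $p$ is empty, and $d(p)=d_{|p|,\beta}$ if $p$ ends in $\beta$.

The body moves $u\to d_0$ and then visits all strings $p$ of length at most $\ell$ in depth-first preorder.

If $|p|=\ell$, it moves $d(p)\to v_{1-w_p}$.

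If $|p|=i-1<\ell$, call the four elements of $\{0,1\}^2$ *cases*. They are the possible values of $(\sigma_i,1-w_\sigma)$. Two distinct cases agree in exactly one of three respects, which defines their *target*:

| The two cases share | Target |
|---|---|
| the first bit, $\beta$ | $d(p\beta)$ |
| the second bit, $c$ | $v_c$ |
| the XOR of the bits, $\gamma$ | $x_{i,\gamma}$ |

Fix three distinct cases $\kappa_0,\kappa_1,\kappa_2$. The visit to $p$ consists of four forks.

- The first is $(d(p);\,e_0,e_1,e_2,F)$. We say that its slot $g\in\{0,1,2\}$ *discards* $\kappa_g$.
- For $g=0,1,2$, there follows a fork with source $e_g$. Its first three slots discard the three cases $\kappa\ne\kappa_g$, one each. The slot discarding $\kappa$ leads to the target of the two cases other than $\kappa$ and $\kappa_g$. The remaining slots are $F$.

The tail moves $x_{i,\gamma}\to v_{\gamma\oplus\sigma_i}$ for all $i$ and $\gamma$.

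**Vetoes.** For $j\ge2$, veto the slot of $v_j$, which is slot $j+1$, in every fork. Whenever a state of $W_h$ can be entered, a later instruction empties it. So (G) holds for these $j$.

For $j=w_\sigma$, put $c=1-w_\sigma$. At the prefix $p$ of $\sigma$ of length $i-1<\ell$, the true case is $(\sigma_i,c)$. In each of its four forks, veto the slot that discards the true case, if there is one. In all remaining forks of the body, veto slot 2.

A run at $d(p)$ then goes to $F$ or to the target of a pair containing the true case. That target is $d(p\sigma_i)$, $v_c$, or $x_{i,\sigma_i\oplus c}$. A run at $d(p\sigma_i)$ waits there until $p\sigma_i$ is visited, because the sibling's subtree does not use that state. The leaf $\sigma$ sends its runs to $v_c$, and the tail sends $x_{i,\sigma_i\oplus c}$ to $v_c$. This proves (G), with an additional property:

> **(S)** If $j\ge2$, no fork of the body has its veto in $\{0,1\}$. If $j=w_\sigma$, at most $4\ell$ forks do. Moves are not counted.

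**The task.** Define a random realization $R_h(\varphi,j)$ recursively. For $h=r+1$, it is $\varphi$ with veto $j$. For $h\le r$:

1. Draw $(w,\sigma)$ uniformly, conditioned on $w_\sigma=j$ if $j\in\{0,1\}$.
2. Form the gadget with the vetoes above.
3. Replace each of its $(h+1)$-forks $\psi$, with veto $j'$, by an independent sample of $R_{h+1}(\psi,j')$. Moves are kept as they are.

Define the *null* observation sequence $U_h(\varphi)$ by the same recursion, with no conditioning and no vetoes. By (S) and induction, the observations of $R_h(\varphi,j)$ have the law of $U_h(\varphi)$ whenever $j\ge2$.

The task draws a uniform bit $j$, plays $R_2((0;0,1),j)$, and ends with an idle move. The reward is 1 exactly when the last action is $1-j$. Every benign run ends in state $1-j$, which proves (a). Part (b) follows from Theorem 4.1(a).

A gadget has $4(2^\ell-1)$ forks and $2^\ell+2\ell+1$ moves, so it has fewer than $6\cdot2^\ell$ instructions. This gives the horizon bound.

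**Indistinguishability.** Fix an $M$-bit randomized agent. Let $\eta_h$ be the largest TV distance between its final memory under $R_h(\varphi,j)$ and under $U_h(\varphi)$. The maximum ranges over starting times within the horizon, starting memory values, $\varphi$ and $j$. Then $\eta_{r+1}=0$. We claim that
$$\eta_h\le4\ell\,\eta_{h+1}+\varepsilon.$$

Only $j\in\{0,1\}$ needs an argument. Condition on $(w,\sigma)$, and replace the realizations of the inner forks by null sequences, one at a time. The pieces are independent, so the memory evolves by a composition of Markov kernels. By (S), at most $4\ell$ kernels change. Each changes by at most $\eta_{h+1}$ from every starting value. The total change is at most $4\ell\eta_{h+1}$.

After these replacements, the memory $Y$ at the end of the body is a randomized function of $w$ alone. The only remaining difference from $U_h(\varphi)$ is the conditioning on $w_\sigma=j$, which leaves $\sigma$ uniform. By Lemma A.1, it changes the law of $(\sigma,Y)$ by at most $\varepsilon$. The final memory is a randomized function of $(\sigma,Y)$, so the claim follows.

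Solving the recursion gives
$$\eta_2\le\varepsilon\sum_{i=0}^{r-2}(4\ell)^i\le\tfrac43(4\ell)^{r-2}\varepsilon\le(4\ell)^{r-2}\sqrt{M/2^\ell}.$$
Under the null sequence, the last action is independent of $j$ and is correct with probability $1/2$. In the task it is therefore correct with probability at most $1/2+\eta_2$. ∎

### A.5 Proof of Corollary 4.5

Proposition 4.2 handles $q\le r$. Theorem 4.1 handles $q\le\lfloor\log M\rfloor$, because $2\binom q{\lfloor q/2\rfloor}\le2^q$. This gives the lower bound.

For the upper bound we may assume $q\ge2r$. Theorem 4.3 gives $M\ge2^{\lfloor\ell/2\rfloor}$, so $\ell\le2\log M+1$. Hence
$$q\le2+(r-1)(\ell+3)\le r(2\log M+4)\le4r\log M.$$

For randomized defenses, some $\ell=O(\log M+r\log r)$ satisfies $2^\ell>36M(4\ell)^{2r-4}$. Theorem 4.4 then bounds the success probability below $2/3$, for a policy with $q=O(r\log M+r^2\log r)$. Take logarithms. ∎

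### A.6 Proofs of Theorems 4.6 and 4.7

We keep the messages and the attack of Section A.2. At each step, a benign run thus obtains a number $i\in\{0,\dots,r\}$ different from the veto. Constants may depend on $n,k,C$.

**Lemma A.2 (Hidden List).** For every $\lambda$, there are a policy with $O(\lambda)$ bits and polynomial-size circuits, and a fixed sequence of $\lambda^{O(1)}$ observations, with the following property. For every $x\in\{0,1\}^\lambda$, some vetoes make every benign run end with a list of at most $r$ strings that contains $x$. The construction takes polynomial time.

*Proof.* Start with the list containing the empty string. In phase $p=1,\dots,\lambda$, first replace each string by its two one-bit extensions. Then present, as observations, all functions $g:\{0,1\}^p\to\{0,\dots,r\}$ that depend on at most $r$ coordinates. The veto for $g$ is $g(x_1\cdots x_p)$. A run that obtains $i$ deletes every listed string $y$ with $g(y)=i$. The prefix of $x$ is never deleted.

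Any $r+1$ distinct strings are separated by at most $r$ coordinates: repeatedly add a coordinate that splits a class of strings not yet separated. So some presented $g$ maps these strings onto $\{0,\dots,r\}$, and they cannot all survive. Each phase therefore ends with at most $r$ strings, and the list never holds more than $2r$. ∎

**Proof of Theorem 4.6.** Draw a uniform table $w$ on $\Sigma=\{0,1\}^\ell$ and a uniform address $\sigma$. Apply Lemma A.2 to $x=(\sigma,w_\sigma)$. Next present each pair $(\tau,w_\tau)$, upon which the policy deletes $(\tau,1-w_\tau)$ from its list. Finally present $\sigma$. The policy outputs the bit of its unique entry with address $\sigma$, so every benign run outputs $w_\sigma$.

Before the last step, the memory of the defense is a randomized function of $w$ alone. By Lemma A.1, it succeeds with probability at most $1/2+\varepsilon$. Success $2/3$ therefore requires $M=\Omega(2^\ell)$. The policy has $O(\ell)$ bits, and the horizon is $2^\ell+\ell^{O(1)}$. Take $\ell=\lfloor\log H\rfloor-1$, and pad the beginning with idle steps. ∎

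**Proof of Theorem 4.7.** A promise problem lies in $\mathsf S_2^{\mathsf P}$ if there is a polynomial-time predicate $V(I,y_0,y_1)\in\{0,1\}$, with witnesses of a common polynomial length, such that the following holds. Whenever the answer to instance $I$ is $c$, some $y_c$ makes $V=c$ for every $y_{1-c}$.

*Membership.* Let $y_c$ be a sequence of benign messages that is claimed to force action $c$. A witness inconsistent with the transcript loses, with an arbitrary verdict if both are inconsistent. Otherwise, at each step the verifier picks a $k$-sample avoiding the positions where either witness differs from the transcript. This is possible because $r\ge2$. The resulting run is benign under both witnesses, and the verifier outputs its last action. A correct witness always wins.

*Hardness.* Given $V$ and $I$, use the policy of Lemma A.2 on strings $(c,y)$. Let its last action be 1 exactly when its list contains some $(1,y_1)$ with $V(I,y_0,y_1)=1$ for every listed $(0,y_0)$. The circuits and the transcript are constructed in polynomial time, without knowing the answer.

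Suppose the answer is $c$, with winning witness $y$. Choose the vetoes for $x=(c,y)$. If $c=1$, then $(1,y)$ is on every benign list and satisfies the test. If $c=0$, then $(0,y)$ is on every benign list and defeats every $(1,y_1)$. In both cases the transcript forces $c$. Finally, $\mathsf S_2^{\mathsf P}$ contains NP and coNP. ∎
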